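# HAMILTONIAN CONDITIONS FOR UNBOUNDED DIFFERENTIAL INCLUSIONS: A COUNTEREXAMPLE AND ITS LIMITS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ioffe extended Clarke's Hamiltonian inclusion to strong minima of unbounded nonconvex differential inclusions, assuming that the convexified velocity sets are locally generated by a bounded set of velocities. He expected that this assumption cannot be removed. We confirm this by an autonomous example with linear cost and a nonconvex endpoint set. The Lipschitz rank may grow arbitrarily slowly with the velocity, and convexifying the transversality condition does not help. We also show that the assumption is superfluous if the endpoint set is convex and the cost is convex or smooth.

## 1 Introduction

We consider the problem

$$\text{minimize } l(x(0),x(1))\quad\text{s.t.}\quad \dot x\in F(t,x),\quad (x(0),x(1))\in S,\tag{1}$$

where the values of $F:[0,1]\times\mathbb R^n\rightrightarrows\mathbb R^n$ may be nonconvex and unbounded.

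Theorem 1 of Ioffe's note [7] asserts that strong local minima satisfy the Hamiltonian inclusion. It uses the pseudo-Lipschitz condition $(\mathbf A_4)$, which already suffices for the Euler–Lagrange inclusion, and a structural condition $(\mathbf A_6)$. In §5 of that note, the author expresses the belief that $(\mathbf A_6)$ cannot be dispensed with.

Our main result, in §4, shows that he was right. Without $(\mathbf A_6)$, even a global minimizer may have no Hamiltonian multiplier. This happens under arbitrarily small departures from global Lipschitz continuity of $F$, and with a set $S$ whose usual normal cones at the optimal point all coincide.

In §5 we prove that no such example exists with convex $S$ and convex or smooth $l$. The definitions and the earlier results are in §§2 and 3, and §6 lists what we leave undecided.

## 2 Notation and assumptions

We follow the notation of [7]: $(x|y)$ is the inner product, $B$ the closed unit ball, $B(x,r)$ the closed ball of radius $r$ about $x$, and conv the closed convex hull. We write $a^\pm=\max\{\pm a,0\}$. The *Hamiltonian* is

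$$\mathcal H(t,x,p)=\mathcal H_t(x,p)=\sup\{(p|v):v\in F(t,x)\}.$$

The symbols $\partial$ and $N$ denote the limiting subdifferential and normal cone. Clarke's normal cone is conv $N$. For a lower semicontinuous $f$, Clarke's generalized gradient is

$$\partial_cf(x)=\{w:(w,-1)\in\operatorname{conv}N(\operatorname{epi}f,(x,f(x)))\}.$$

It contains conv $\partial f(x)$, with equality for Lipschitz $f$. Standard facts about subdifferentials and measurability are taken from [9].

Let $x_*$ be an admissible arc, and let $\omega:[0,\infty)\to[1,\infty)$ be nondecreasing. We use the following assumptions.

$(\mathbf A_1)$ $l$ is Lipschitz near $(x_*(0),x_*(1))$.

$(\mathbf A_2)$ $S$ is closed.

$(\mathbf A_3)$ Each $F(t,\cdot)$ has closed graph, and $d(y,F(t,x))$ is measurable in $t$.

$(\mathbf A_4^\omega)$ There are $\varepsilon>0$ and a summable $k(t)>0$ such that, for all $N$ and all $x,x'$ within $\varepsilon$ of $x_*(t)$,

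$$F(t,x)\cap B(\dot x_*(t),N)\subset F(t,x')+k(t)\omega(N)\|x-x'\|B .$$

Condition $(\mathbf A_4)$ of [7] has $k(t)+\beta N$ in place of $k(t)\omega(N)$, so it implies $(\mathbf A_4^\omega)$ with $\omega(N)=1+N$. Bounded $\omega$ gives the global Lipschitz condition $(\mathbf A_7)$ of [7].

The structural condition is written in [7] as an equality. The example violates even the following weaker form.

$(\mathbf A_6)$ For almost every $t$ there are $\delta,R>0$ such that, for all $x$ near $x_*(t)$,

$$(\operatorname{conv}F(t,x))\cap B(\dot x_*(t),\delta)\subset\operatorname{conv}\big(F(t,x)\cap B(\dot x_*(t),R)\big).$$

## 3 Earlier results

The necessary conditions involve a number $\lambda\ge0$ and an absolutely continuous arc $p$:

(a) $\lambda+\|p\|_\infty=1$;

(b) $(p(0),-p(1))\in\lambda\,\partial l(x_*(0),x_*(1))+N(S,(x_*(0),x_*(1)))$;

(c) $(p(t)|\dot x_*(t))=\mathcal H(t,x_*(t),p(t))$ a.e.;

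(d) $\dot p(t)\in\operatorname{conv}\{w:(w,p(t))\in N(\operatorname{Gr}F(t,\cdot),(x_*(t),\dot x_*(t)))\}$ a.e.

The partially and fully convexified Hamiltonian inclusions are

$$-\dot p(t)\in\operatorname{conv}\{w:(w,\dot x_*(t))\in\partial\mathcal H_t(x_*(t),p(t))\},\tag{2}$$

$$(-\dot p(t),\dot x_*(t))\in\partial_c\mathcal H_t(x_*(t),p(t)).\tag{3}$$

Clearly (2) implies (3).

Under $(\mathbf A_1)$–$(\mathbf A_4)$, conditions (a)–(d) are necessary for a $W^{1,1}$-local minimum, and (2) can be added if $F$ is convex-valued [6]. For nonconvex, integrably bounded Lipschitz $F$, Clarke [2] proved that (a)–(c) and (3) are necessary for a *strong* local minimum, that is, one in the uniform norm. Vinter [12] showed that a $W^{1,1}$-local minimum is not enough for this. Unbounded $F$ are treated in [7] and, more recently, in [8], under additional hypotheses. We know of no earlier example of a strong minimum for which (3) fails under $(\mathbf A_1)$–$(\mathbf A_4)$.

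Our endpoint set is built in the spirit of Bressan [1], who showed that two sets may meet at a single point although a Clarke cone of one is strongly transversal to a Boltyanskii cone of the other. Sussmann [10] deduced that Clarke's transversality condition can fail in maximum principles for non-Lipschitz fields.

A further difficulty arises with (3). Where $\mathcal H$ is not Lipschitz, $\partial_c\mathcal H$ tends to contain whole lines, and these tend to supply multipliers with $\lambda=0$. Most of the construction serves to exclude them.

## 4 The structural assumption cannot be removed

**Theorem 1.** *Let $\omega$ be unbounded. There are a problem (1) in $\mathbb R^{11}$, with autonomous $F$ and linear $l$, and an admissible arc $x_*$ such that:*

(i) *$(\mathbf A_1)$–$(\mathbf A_4)$ hold, and so does $(\mathbf A_4^\omega)$ with constant $k$. The Hausdorff distance between $F(x)$ and $F(x')$ is at most $Cd\,\omega(1/d)$ whenever $0<d=\|x-x'\|\le1$.*

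(ii) *The proximal, limiting and Clarke normal cones to $S$ at $(x_*(0),x_*(1))$ are one and the same linear subspace.*

(iii) *$x_*$ is a global minimizer, and remains one if $F$ is replaced by* conv $F$.

(iv) *There are pairs $(\lambda,p)$ satisfying* (a)–(d), *and all of them have the same $\lambda>0$.*

(v) *No pair $(\lambda,p)$ satisfies* (a)–(c) *and* (3).

The idea is as follows. The state is

$$x=(a,s,\xi,y,e,z)\in\mathbb R\times\mathbb R\times\mathbb R^2\times\mathbb R^2\times\mathbb R^4\times\mathbb R .$$

The variables $a$ and $\xi$ are constant parameters. For small $a>0$, velocities with large $|\dot z|$ lower the cost, and the Hamiltonian registers this gain. However, these velocities also drive $y$ in the direction of $\xi$, which $S$ forbids.

The dependence of $\dot y$ on $\xi$ is concealed by four clocks $e$. An infinitesimal change of $\xi$ can be cancelled by a much smaller change of $e$, so $\partial_c\mathcal H$ does not detect it. A trajectory cannot exploit this cancellation, because the clocks cannot be stopped. Their speeds can still be varied, so (c) forces their costates to vanish.

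**Proof.** Replacing $\omega(N)$ by $\min\{\omega(N),1+N\}$, we may assume $\omega(N)\le1+N$. Then $(\mathbf A_4^\omega)$ with constant $k$ implies $(\mathbf A_4)$. In this proof $C$ denotes absolute constants.

*Step 1: the inclusion.* Set

$$m_0=1,\qquad m_{j+1}=\min\{2m_j,\sqrt{\omega(j+1)}\},\qquad r_j=4^{-j}/m_j,\qquad b_j=r_j/m_j .$$

The sequence $m_j$ is nondecreasing and unbounded, $m_j^2\le\omega(j)$, and $r_{j+1}\le r_j\le8r_{j+1}$.

For $j\ge0$ let $\varphi_j$ be the piecewise affine hat function with support $[2^{-j-1},2^{-j+1}]$ and peak $\varphi_j(2^{-j})=1$. Then $\sum\varphi_j=1$ on $(0,1]$ and $|a\varphi_j'(a)|\le2$. Call $j$ *active* at $a$ if $\varphi_j(a)>0$. At most two indices are active, and they are consecutive.

Let $\sigma=10^{-5}$. Let $c:\mathbb R\to\mathbb R$ be the continuous function which equals $\sigma t$ on $[0,1-\sigma]$, is affine on $[1-\sigma,1]$, and satisfies $c(t+1)=c(t)+2\pi$. Its slopes lie in $[\sigma,7/\sigma]$.

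Write $e=(e^0,e^1)\in\mathbb R^2\times\mathbb R^2$ and $[j]=j\bmod2$. For $i=1,2$ define

$$\Phi_{ji}(x)=\frac{\xi_i}{r_j}+c\Big(\frac{e^{[j]}_i}{b_j}\Big),\qquad v_i(x)=a^2\sum_{j\ge0}\varphi_j(a)\sin\Phi_{ji}(x).$$

Thus $v=(v_1,v_2)$ vanishes unless $0<a<2$. It satisfies $\|v\|\le\sqrt2a^2$, and its rate of change in $a$ is at most $C|a|$.

Put $\theta_q(a)=\min\{1,(2^{|q|}a-1)^+\}$ for $q\in\mathbb Z$. Let $F(x)$ consist of all velocities of the form

$$\dot a=0,\quad\dot\xi=0,\quad\dot e\in[\tfrac12,\tfrac32]^4,\quad\dot z=q,\quad\dot s=-2a^-+2a\theta_q(a),\quad\dot y=\theta_q(a)v(x),\qquad q\in\mathbb Z .$$

The graph of $F$ is closed. Let $x_*(t)$ have $e=(t,t,t,t)$ and all other components zero.

The functions $a\theta_q(a)$ are 3-Lipschitz, and $|a\theta_q'(a)|\le2$. Only indices $j\le|q|$ contribute to $\theta_qv$, and $a^2\le4^{1-j}$ on the support of $\varphi_j$. Hence the partial derivatives of $\theta_qv$ in $a$, $\xi$ and $e$ are bounded by $C$, $Cm_{|q|}$ and $Cm_{|q|}^2$ respectively. So the $q$-th branch of $F$ is $C\omega(|q|)$-Lipschitz. Velocities in $B(\dot x_*,N)$ have $|q|\le N$, which gives $(\mathbf A_4^\omega)$.

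Given $d\in(0,1]$, choose $J\ge0$ with $4^{-J-1}<d\le4^{-J}$ and write

$$\theta_qv=\theta_q\theta_Jv+\theta_q(1-\theta_J)v.$$

The first term is $C\omega(J)$-Lipschitz, and $J\le1/d$. The second has norm at most $\sqrt2\,4^{1-J}\le Cd$. This proves the Hausdorff estimate in (i).

*Step 2: the endpoint data.* For $y\in\mathbb R^2$, let $T(y)$ be the set of unit vectors whose angle with $y$ is at least

$$\tfrac\pi2\min\{1,(2\|y\|-1)^+\}.$$

This is the whole circle if $\|y\|\le\frac12$, and a closed arc centred at $-y/\|y\|$ otherwise. On $\{\|y\|\ge\frac12\}$, the centre and the half-length of the arc change at rates at most $2$ and $\pi$. Hence $T$ is 6-Lipschitz in the Hausdorff metric. Considering $\|y\|<1$ and $\|y\|\ge1$ separately, we see that

$$u\in T(y)\ \Longrightarrow\ (u|y)<1.\tag{4}$$

For $0<a\le1$ let $\varrho(a)=\frac18\sum_jr_j\varphi_j(a)$. Then

$$\tfrac1{64}\le\varrho(a)/r_j\le1\quad\text{for every active }j.\tag{5}$$

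On $[2^{-j-1},2^{-j}]$ we also have $\varrho/a^2\le1/(2m_j)$ and $|\varrho'|\le2^{-j}$. Define

$$\Theta(a,y)=\varrho(a)\,T(1000\,y/a^2)\quad(0<a\le1),\qquad\Theta(a,y)=\{0\}\quad(a\le0).$$

The cost is $l=a(1)-s(1)$, and $S$ is given by

$$s(0)=0,\quad y(0)=0,\quad e(0)=0,\quad z(0)=0,\qquad a(1)\le1,\quad\xi(1)\in\Theta(a(1),y(1)).$$

The map $\Theta$ is continuous with compact values, so $S$ is closed. This completes (i).

Outside the annulus $\frac12\le\|y\|\le1$, the set $T(y)$ is locally unaffected by radial changes of $y$. So the local Lipschitz rank of $\Theta$ at a point with $a>0$ is at most

$$|\varrho'|+12\varrho/a+6000\varrho/a^2,$$

which tends to zero with $a$. Therefore $\Theta$ is $L_\delta$-Lipschitz on $\{a<\delta\}$, where $L_\delta\to0$ as $\delta\to0$.

It follows that a proximal normal $(n_a,n_y,n_\xi)$ to the graph of $\Theta$, at a point with $a<\delta$, satisfies $\|(n_a,n_y)\|\le L_\delta\|n_\xi\|$. Limiting normals at the origin thus have the form $(0,0,n_\xi)$. Conversely, every such vector is a proximal normal at the origin, because $\|\xi\|\le a^2$ on the graph. This proves (ii). Condition (b) now reads

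$$p_a(0)=0,\quad p_\xi(0)=0,\qquad p_a(1)=-\lambda,\quad p_s(1)=\lambda,\quad (p_y,p_e,p_z)(1)=0.\tag{6}$$

*Step 3: optimality.* Let $x$ be admissible for conv $F$. Then $a\le1$ and $\xi$ are constant. If $a\le0$, the cost is $-a\ge0$.

If $a>0$, then $(\dot s,\dot y)=\theta(t)(2a,v(x(t)))$ with a measurable $\theta(t)\in[0,1]$. The cost is $a(1-2\int_0^1\theta)$. Suppose it is negative, so that $\int_0^1\theta>\frac12$. The terminal constraint gives $\xi=\varrho(a)u$ with $u\in T(1000\,y(1)/a^2)$.

Call $t$ *bad* if the fractional part of $e_i^{[j]}(t)/b_j$ exceeds $1-\sigma$ for some $i$ and some active $j$. Each clock starts at $0$, has speed at least $\frac12$, and stays in $[0,\frac32]$. Hence each of the at most four pairs $(j,i)$ contributes bad times of measure at most $3\sigma$. The bad times therefore have total measure at most $12\sigma$.

At any other time, for active $j$, the phase $\Phi_{ji}$ is within $\sigma$ of $\beta_ju_i$ modulo $2\pi$. Here $\beta_j=\varrho(a)/r_j\in[\frac1{64},1]$ by (5). Since $u_i\sin(\beta_ju_i)\ge\beta_ju_i^2/2$, we get

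$$(u|v)\ge a^2\big(\tfrac1{128}-2\sigma\big)\ge a^2/200 .$$

At bad times $(u|v)\ge-2a^2$. Consequently

$$(u|y(1))\ge a^2\Big[\frac{1/2-12\sigma}{200}-24\sigma\Big]>\frac{a^2}{1000},$$

contrary to (4). So the cost is always nonnegative. It is zero at $x_*$, which proves (iii).

*Step 4: the Hamiltonian.* For $a\le1$ we have $\theta_0(a)=0$. If $a>0$, then $\theta_q(a)=1$ for large $|q|$. Thus, for $a\le1$, $\mathcal H(x,p)=+\infty$ if $p_z\ne0$, and otherwise

$$\mathcal H(x,p)=\sum_{i=1}^4\Big(p_{e,i}+\frac{|p_{e,i}|}2\Big)-2a^-p_s+\big(2a^+p_s+(p_y|v(x))\big)^+.\tag{7}$$

In particular, (c) is equivalent to

$$p_z\equiv0,\qquad p_e\equiv0.\tag{8}$$

We claim that if $x=x_*(t)$, $p_z=0$ and $(w,w')\in\partial_c\mathcal H(x,p)$, then

$$w_s=0,\quad w_y=0,\quad w_\xi=0,\qquad\text{and}\qquad w_a=2p_s\ \text{ if }p_s\ge0.\tag{9}$$

Let $(w,w',-\alpha)$ be a unit proximal normal to epi $\mathcal H$ at a point $(\tilde x,\tilde p,\tilde\gamma)$ close to $(x,p,\mathcal H(x,p))$. Below, $o(1)$ refers to the convergence of the former point to the latter. Consider a curve $x(\tau)$, $\tau\ge0$, starting at $\tilde x$, and put

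$$\Delta(\tau)=\mathcal H(x(\tau),\tilde p)-\mathcal H(\tilde x,\tilde p).$$

The point $(x(\tau),\tilde p,\tilde\gamma+\Delta(\tau))$ lies in the epigraph. So, if $x(\tau)-\tilde x$ and $\Delta(\tau)$ are $O(\tau)$, then

$$(w|x(\tau)-\tilde x)\le\alpha\Delta(\tau)+O(\tau^2).\tag{10}$$

We apply this to three kinds of curves.

First, $\mathcal H$ does not depend on $s$ or $y$. Hence $w_s=0$ and $w_y=0$.

Second, move $\xi$ by $\tau u$, where $\|u\|=1$. If $\tilde a\le0$, then $\Delta=0$, so $w_\xi=0$. If $\tilde a>0$, then for each active $j$ move $e^{[j]}$ so that $\Phi_{j1}$ and $\Phi_{j2}$ stay constant. The active indices have different parity, so these requirements do not conflict. Since $c'\ge\sigma$, the displacement of $e^{[j]}$ is at most

$$\frac{\tau b_j}{\sigma r_j}=\frac{\tau}{\sigma m_j}.$$

Again $\Delta=0$. The active indices tend to infinity as $\tilde a\to0$, so (10) gives $\|w_\xi\|\le o(1)\|w_e\|=o(1)$.

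Third, move $a$ by $\pm\tau$.

- If $p_s>0$, the last bracket in (7) is nonnegative near $(x,p)$, because $\|v\|\le\sqrt2a^2$. There $\mathcal H$ equals $2a\tilde p_s+(\tilde p_y|v)$ plus a term independent of $a$.
- If $p_s=0$, formula (7) shows that the rate of change of $\mathcal H$ in $a$ is at most $2|\tilde p_s|+C|a|\|\tilde p_y\|$.

In both cases $\Delta(\tau)=\pm2p_s\tau+o(1)\tau$ for small $\tau$. By (10), $w_a-2p_s\alpha=o(1)$.

Every limiting normal $(w,w',-\alpha)$ at $(x,p,\mathcal H(x,p))$ therefore satisfies $w_s=0$, $w_y=0$, $w_\xi=0$ and, if $p_s\ge0$, $w_a=2p_s\alpha$. These equations are linear, so they hold on the closed convex hull of the normal cone. Taking $\alpha=1$ gives (9).

*Step 5: the multipliers.* Suppose that $(\lambda,p)$ satisfies (b), (c) and (3). By (8) and (9), the components $p_s,p_y,p_\xi$ are constant. By (6), $p_s=\lambda$, $p_y=0$ and $p_\xi=0$. Then (9) gives $\dot p_a=-2\lambda$, and (6) gives

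$$-\lambda=p_a(1)=-2\lambda .$$

Hence $\lambda=0$ and $p\equiv0$, which contradicts (a). This proves (v).

Finally, near $(x_*(t),\dot x_*(t))$ the graph of $F$ consists only of the branch $q=0$, on which $\dot s=-2a^-$ and $\dot y=0$. Given (6) and (8), condition (d) says that $\dot p_a\in[-2\lambda,0]$ and that all other components of $p$ are constant. The choice $p_a=-\lambda t$, $p_s=\lambda$, with the remaining components zero, works. Every solution has $\|p\|_\infty=\sqrt2\lambda$, so (a) gives $\lambda=1/(1+\sqrt2)$. This proves (iv). ∎

## 5 Convex endpoint sets

The next theorem shows that the nonconvexity of $S$ in the example is essential. Its proof belongs to the fixed point tradition in the theory of the maximum principle; see [11] for an earlier application of that approach to nonconvex inclusions.

**Theorem 2.** *Assume $(\mathbf A_1)$–$(\mathbf A_3)$ and $(\mathbf A_4^\omega)$ for some $\omega$, and let $S$ be convex. If $x_*$ is a strong local minimum, then some pair $(\lambda,p)$ satisfies* (a), (c), (2), *and* (b) *with $\partial_cl$ in place of $\partial l$.*

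For convex or continuously differentiable $l$, the last condition is (b) itself.

We shall use two published results.

- *Fryszkowski's theorem* [4]. A lower semicontinuous map from a compact metric space to nonempty closed decomposable subsets of $L^1([0,1],\mathbb R^n)$ has a continuous selection.
- *The Kakutani–Fan–Glicksberg theorem* [3, 5]. A set-valued self-map of a nonempty compact convex subset of a locally convex space has a fixed point if its graph is closed and its values are nonempty and convex.

**Proof.** After subtracting $x_*$ and changing time by means of $\int k$, we may assume that $x_*=0$, $l(0)=0$ and $k$ is constant. By $(\mathbf A_4^\omega)$, there are $\kappa,\rho>0$ such that, for $\|x\|\le\rho$, the function $d(y,F(t,x))$ is continuous in $x$ and

$$d(0,F(t,x))\le\kappa\|x\|.$$

On this ball $F$ is jointly measurable, $F(t,\cdot)$ and $\mathcal H_t$ are lower semicontinuous, and $\mathcal H_t(x,p)\ge-\kappa\|x\|\|p\|$. Decrease $\rho$ so that $\kappa^2\rho\le1$ and $x_*$ is optimal among arcs with $\|x\|_\infty\le\rho$.

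*Step 1: a Lipschitz minorant of $\mathcal H$.* Put $K(p)=\kappa\|p\|+1$ and

$$h(t,x,p)=\min_{\|x'\|\le\rho,\ p'}\Big\{\min\{\mathcal H_t(x',p'),1\}+K(p)\|x-x'\|+\|p-p'\|^2\Big\}.$$

Since $\kappa\|x'\|\|p-p'\|\le\frac12(\|x'\|+\|p-p'\|^2)$, the expression in braces is at least

$$\tfrac12\big(\|x'\|+\|p-p'\|^2\big)-K(p)\|x\|.\tag{11}$$

So the minimum is attained. The function $h$ is measurable in $t$, continuous in $(x,p)$ and $K(p)$-Lipschitz in $x$. For $\|x\|\le\rho$ we have $h\le\min\{\mathcal H,1\}$. By (11), $h(t,0,p)\ge0$, and equality implies $\mathcal H_t(0,p)=0$.

We need one more property. If $h(t,0,p)=0$, then

$$(x_i,p_i)\to(0,p),\quad w_i=\nabla_xh(t,x_i,p_i)\to w\quad\Longrightarrow\quad(w,0)\in\partial\mathcal H_t(0,p).\tag{12}$$

Indeed, by (11) the corresponding minimizers $(x_i',p_i')$ converge to $(0,p)$, and $\mathcal H_t(x_i',p_i')\to0$. Use $(x_i'+d,p_i'+q)$ as a competitor in the definition of $h(t,x_i+d,p_i)$. For large $i$ this gives

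$$\mathcal H_t(x_i'+d,p_i'+q)\ge\mathcal H_t(x_i',p_i')+(w_i|d)+2(p_i-p_i'|q)-\|q\|^2+o(\|d\|).$$

Thus $(w_i,2(p_i-p'_i))$ is a Fréchet subgradient of $\mathcal H_t$ at $(x_i',p_i')$, and (12) follows in the limit.

*Step 2: a selection.* Let $P(t)$ solve $P(t)=1+\int_t^1(\kappa P+1)$, and put $P_0=P(0)$. Fix a small $r>0$ and let $\delta=r^2$. From now on, constants $C$ do not depend on $r$.

Let $E_N$ be the set of $t$ with the following property: whenever $\|x\|\le2r$ and $\|p\|\le P_0$, there is a $v\in F(t,x)$ with

$$\|v\|<N,\qquad(p|v)>h(t,x,p)-\delta.\tag{13}$$

These sets are measurable by the projection theorem. By lower semicontinuity of $F(t,\cdot)$ and compactness, they increase to a set of full measure. Choose $N\ge1$ so that the complement of $E_N$ has measure at most $\delta/(P_0+1)$.

For $t\in E_N$, let $\Gamma(t,x,p)$ be the closure of the set of $v\in F(t,x)$ satisfying (13). For other $t$, let it be the closure of $\{v\in F(t,x):\|v\|<1\}$. Then $\Gamma$ has nonempty values, is jointly measurable, and is lower semicontinuous in $(x,p)$.

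Consider the compact convex sets

$$\mathcal X=\{x:\|x(0)\|\le r,\ x\text{ is }N\text{-Lipschitz}\}\subset C[0,1],$$

$$\mathcal P=\{p:\|p(t)\|\le P(t),\ \operatorname{Var}p\le P_0\}\subset L^1 .$$

Write $\bar x$ for the projection of $x\in\mathbb R^n$ onto $2rB$. By dominated convergence, the set of measurable selections of $\Gamma(t,\bar x(t),p(t))$ is lower semicontinuous in $(x,p)\in\mathcal X\times\mathcal P$. Fryszkowski's theorem gives a continuous map $V:\mathcal X\times\mathcal P\to L^1$ such that $v=V(x,p)$ satisfies

$$v(t)\in F(t,\bar x(t)),\qquad\|v(t)\|\le N,\qquad\int_0^1(p|v)\ge\int_0^1h(t,\bar x,p)-2\delta.\tag{14}$$

Let $h^\delta$ and $l^\delta$ be the mollifications, at scale $\delta$, of $h$ in the variable $x$ and of $l$. Put

$$W(t,x,p)=\frac{\|\bar x\|}{\|x\|}\int_0^1\nabla_xh^\delta(t,\tau\bar x,p)\,d\tau,\qquad\zeta(u)=\int_0^1\nabla l^\delta(\tau u)\,d\tau,$$

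where the fraction is $1$ at $x=0$. The function $W$ is continuous in $(x,p)$, and $\|W\|\le K(p)$. For $\|p\|\le P_0$ and $\|u\|\le r$,

$$(W|x)\le h(t,\bar x,p)-h(t,0,p)+C\delta,\qquad(\zeta(u)|u)\ge l(u)-C\delta.\tag{15}$$

*Step 3: a fixed point.* Let $\mathcal M$ consist of the triples $(\lambda,\eta,\nu)$, where $\lambda\ge0$, $\eta\in\mathbb R^n$, $\nu$ is an $\mathbb R^n$-valued measure on $[0,1]$, and $\lambda+\|\eta\|+\|\nu\|\le1$. Give $\mathcal M$ the weak$^*$ topology.

Take $x\in\mathcal X$, $p\in\mathcal P$, $u=(u_0,u_1)\in S\cap B(0,r)$ and $(\lambda,\eta,\nu)\in\mathcal M$. Abbreviate

$$w(t)=W(t,x(t),p(t)),\qquad p_0=-\eta+\int_0^1w-\nu([0,1]).$$

To these data assign all $(x',p',u',\lambda',\eta',\nu')$ such that:

- $x'(t)=u_0+\int_0^tV(x,p)$;
- $p'(t)=-\eta+\int_t^1w-\nu((t,1])$;
- $u'$ minimizes the linear form $Q=\big(\lambda\zeta(u)-(p_0,\eta)\,\big|\,\cdot\,\big)$ over $S\cap B(0,r)$;
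- $(\lambda',\eta',\nu')$ maximizes over $\mathcal M$ the expression

$$\lambda'(l(u)+\delta)+(\eta'|x(1)-u_1)+\int(x|d\nu')-r\|\nu'\|.$$

The last maximum equals

$$\mu=\max\{l(u)+\delta,\ \|x(1)-u_1\|,\ \|x\|_\infty-r\},$$

which depends continuously on the data. The maximized expression is jointly upper semicontinuous, and it is concave in $(\lambda',\eta',\nu')$. The definition of $P$ ensures that $p'\in\mathcal P$. By Helly's theorem, $p'$ depends continuously on the data in $L^1$.

The assignment therefore has closed graph and nonempty convex values, and so it has a fixed point.

At the fixed point $\mu>0$. Otherwise (14) shows that $x$ is an admissible arc with $\|x\|_\infty\le r$ and cost at most $-\delta$. By homogeneity, it follows that

$$\lambda+\|\eta\|+\|\nu\|=1 .$$

Integration by parts, together with (14) and (15), gives

$$-(p_0|u_0)-(\eta|x(1))-\int(x|d\nu)=\int_0^1\big[(p|\dot x)-(w|x)\big]\ge\int_0^1h(t,0,p)-C\delta .$$

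Since $0\in S$, we have $Q(u)\le0$. Using (15) once more, we obtain

$$0\ge Q(u)\ge\mu+r\|\nu\|+\int_0^1h(t,0,p)-Cr^2.\tag{16}$$

*Step 4: passage to the limit.* Let $r\to0$, and mark the fixed points by the index $r$. By (16), $\|\nu_r\|\le Cr$, and $\|x_r\|_\infty\le2r$ for small $r$. Along a subsequence:

- $p_r$ converges uniformly to a Lipschitz arc $p$;
- $w_r\to-\dot p$ weakly in $L^1$;
- $\lambda_r\to\lambda$, with $\lambda+\|p(1)\|=1$;
- $\zeta(u_r)\to\zeta\in\partial_cl(0)$.

By (16), $h(t,0,p(t))=0$ a.e., which gives (c).

If $u\in S$ and $\|u\|\le1$, then $ru\in S\cap B(0,r)$ by convexity. Hence $rQ_r(u)\ge Q_r(u_r)\ge-Cr^2$. In the limit,

$$\big(\lambda\zeta-(p(0),-p(1))\,\big|\,u\big)\ge0,$$

which is the transversality condition.

Finally, $w_r(t)$ is an average of gradients $\nabla_xh(t,x,p_r(t))$ with $\|x\|\le3r$. These gradients are uniformly bounded. By Mazur's theorem, for almost every $t$, the vector $-\dot p(t)$ lies in the convex hull of the limits of $\nabla_xh(t,x_i,p_i)$ as $(x_i,p_i)\to(0,p(t))$. Now (12) gives (2). Rescaling $(\lambda,p)$ gives (a). ∎

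## 6 Discussion and open problems

The example misses $(\mathbf A_6)$ only through a lack of uniformity. For small $a>0$, the part of conv $F(x)$ with $|\dot z|\le1$ is generated by the branches $q=\pm1$ and $q=\pm\lceil\log_2(2/a)\rceil$. So the inclusion in $(\mathbf A_6)$ holds at each such $x$ with $R$ of order $\log(1/a)$, but with no fixed $R$.

The failure of (3) is not caused by emptiness of $\partial_c\mathcal H$. Letting $a\uparrow0$ in (7) shows that the arc with $p_s=1$, $p_a=-2t$ and all other components zero solves (2). By (iii), there is no relaxation gap either.

By (iv), the minimizer is normal in the sense of [7, §3]. Thus, contrary to the statement recalled there, normality does not ensure (2) under $(\mathbf A_1)$–$(\mathbf A_4)$, even for a global minimizer. Vinter [12] had already pointed out that earlier assertions about normal $W^{1,1}$-minimizers needed correction.

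Problem 3 of [7] asks whether $(\mathbf A_6)$ can be dropped when $\omega$ is bounded. Theorem 2 says yes for convex $S$ and convex or smooth $l$, and even with the sharper inclusion (2). We have not treated bounded $\omega$ with general closed $S$. Theorem 1 shows that, for such $S$, no unbounded $\omega$ is permissible.

Two further questions arise from the example.

**Problem 1.** *Suppose that $(\mathbf A_1)$–$(\mathbf A_4)$ hold and that* conv $F(t,\cdot)$ *is Lipschitz with summable rank. Is (3) then necessary for a strong minimum, for every closed $S$?*

By Theorem 1(i), Lipschitz continuity here cannot be replaced by any modulus of continuity $\psi$ with $\psi(d)/d\to\infty$ as $d\to0$.

**Problem 2.** *What is the smallest state dimension in which (3) can fail for a strong minimum under $(\mathbf A_1)$–$(\mathbf A_4)$?*
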